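# Counting the Evaluations Needed to Approximate Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis and Hare approximate the normal cone to a set
$$S=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,N\}$$
from values of the constraints at $n$ points besides the base point. They assume the linear independence constraint qualification, and their method fails on a convex example without it. We determine the cost of removing this assumption when function values are exact and $n\ge2$. For convex constraint functions that are real analytic, or are $C^\infty$ and satisfy a Hölder error bound of known exponent $\gamma\le 1/2$, exactly $n(n+1)/2$ evaluations are necessary and sufficient for convergence. For $\gamma>1/2$ the number is $n$. The quadratic lower bound holds for a single convex quadratic constraint, against all measurable adaptive randomized methods. If the set is convex but the functions need not be, the number lies between $\binom{n+d-1}{d}$ and $\binom{n+d}{d}-1$, where $d=\lfloor 1/\gamma\rfloor$.

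**Keywords:** normal cone, oracle, constraint qualification, lower bound, error bound, simplex gradient

**AMS Classification** Primary: 90C56, 49J52; Secondary: 90C25, 68Q17

## 1 Introduction

First order optimality conditions describe a constraint set through its normal cone. Under a constraint qualification this cone is generated by the active gradients. Without one, it can depend on derivatives of arbitrarily high order. All constraint sets in this paper are convex, so the following definition suffices.

**Definition 1.1 (normal cone)** Let $S\subseteq\mathbb R^n$ be closed and convex, with $0\in S$. The normal cone at $0$ is
$$N_S(0)=\{w\mid \langle w,x\rangle\le0\text{ for all }x\in S\}.$$
It is the polar of the tangent cone $T_S(0)$, the closed cone generated by $S$.

In [HL05], Hare and Lewis estimate normal cones from nearby feasible and infeasible points. Davis and Hare [DH13] consider $S=\{x\mid g(x)\le0\}$, where an oracle provides the values of $g=(g_1,\dots,g_N)$. Under the linear independence constraint qualification (LICQ), they show that simplex gradients on one simplex of radius $\varepsilon$ give the normal cone with error $O(\varepsilon)$. For a ball touching a half-space, their approximation fails in every test [DH13, §4.2]. One may ask whether a better choice of the same number of points would succeed, and if not, how many points are needed.

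We answer this question for convex constraints that are analytic or satisfy a Hölder error bound. In Section 2 we show that $n(n+1)/2$ points suffice, however many constraints there are and however high the order of the degeneracy. Section 3 contains the main result: one point fewer does not suffice, even for a convex quadratic. The same proof shows that no bound in terms of $n$ alone survives if the functions are nonconvex. Section 4 applies the results to two situations from [DH13].

Normal cones to convex systems without a constraint qualification are classically described through implicit equalities, directions of constancy and facial reduction [AK78] [BBZ81] [BW81]. The idea of removing one dimension at a time with a gradient comes from this literature, in particular from Wolkowicz [Wol78]. Those methods use exact derivatives or analytic knowledge of the functions. The new feature of Section 2 is that a reduction from dimension $k$ takes only $k$ function values.

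The closest lower bounds that we know concern matrices. Order $n$ matrix-vector products are needed to determine the rank [SWYZ19] or to estimate the least eigenvalue accurately [BHSW20]. For values of a quadratic form, these results give only order $n$. The quadratic and nearly quadratic bounds for rank testing in [RWZ20] hold over finite fields, or for nonadaptive queries with bounded integer entries. The bounds of [KW23] concern noisy measurements. Kerger [Ker26] proves a nearly quadratic bound for exact function values, for deterministic minimization of nonsmooth convex functions. Audet and Hare [AH16] give upper bounds for the related task of recovering a polyhedral subdifferential from directional derivatives. Our lower bound allows exact real answers, adaptivity and randomness, and it is sharp to the last evaluation.

### 1.1 Schemes and Their Cost

Throughout, $n\ge2$, the base point is $0$, and $g$ is $C^\infty$. One evaluation at $0$ identifies the inactive constraints. We do not count it, and we assume $g(0)=0$. We write $\operatorname{cone}$ for the convex conic hull, with $\operatorname{cone}\emptyset=\{0\}$. For closed cones $K,K'$, let $\rho(K,K')$ be the Hausdorff distance between their intersections with the closed unit ball. Convergence in $\rho$ is the usual set convergence of cones.

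**Definition 1.2 (scheme)** A scheme with $p$ evaluations consists of one algorithm for each $\varepsilon\in(0,1)$. The algorithm evaluates the vector $g$ at no more than $p$ points and returns a closed cone $\tilde N_\varepsilon$. Each point, and the output, is a Borel function of the earlier answers and a random seed. The scheme *converges* on $g$ if $\rho(\tilde N_\varepsilon,N_S(0))\to0$ in probability as $\varepsilon\downarrow0$. The *cost* of a class of systems is the least $p$ for which some scheme converges on every member.

The points need not be close to $0$, and the convergence need not be uniform over the class. The method of [DH13] is a scheme with $n$ evaluations.

**Definition 1.3 (error bound)** The system $g$ has an error bound of exponent $\gamma\in(0,1]$ if, for some $C$ and all $x$ near $0$,
$$\operatorname{dist}(x,S)\le C\max\{0,g_1(x),\dots,g_N(x)\}^{\gamma}.$$

Let $\mathcal S_\gamma$ be the class of systems with such a bound and with $S$ convex. Let $\mathcal C_\gamma\subset\mathcal S_\gamma$ consist of those in which every $g_i$ is convex. Let $\mathcal C_\omega$ be the class of all systems of convex real analytic functions. In each class $N$ is arbitrary.

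**Theorem 1.4 (cost of a normal cone)** Let $n\ge2$, $\gamma\in(0,1]$ and $d=\lfloor1/\gamma\rfloor$.

1. The cost of $\mathcal C_\gamma$ is $n$ if $\gamma>1/2$, and $n(n+1)/2$ if $\gamma\le1/2$.
2. The cost of $\mathcal C_\omega$ is $n(n+1)/2$.
3. The cost of $\mathcal S_\gamma$ is at least $\binom{n+d-1}{d}$ and at most $\binom{n+d}{d}-1$. For fixed $\gamma$ it is therefore $(1+O(1/n))\,n^d/d!$.

The proof is completed at the end of Section 3.

## 2 Upper Bounds

### 2.1 Convex Constraint Functions

Let $g$ belong to $\mathcal C_\gamma$ or $\mathcal C_\omega$, and put $a_i=\nabla g_i(0)$. We first describe a reduction that uses exact data. Suppose $B$ is an $n\times k$ matrix of rank $k\ge1$ whose range contains $S$. Define
$$K=\{u\in\mathbb R^k\mid \langle a_i,Bu\rangle\le0\text{ for all }i\},\qquad I=\{i\mid \langle a_i,Bu\rangle=0\text{ for all }u\in K\}.$$
Adding suitable elements of $K$, we find $u^\circ\in K$ with
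$$\langle a_i,Bu^\circ\rangle\le-1\quad\text{for all }i\notin I.\tag{1}$$
Also define
$$h(u)=\sum_{i\in I}g_i(Bu),\qquad z(t)=(t,t^2,\dots,t^k),\qquad \varphi(t)=h(z(t)).$$
Let $m\le\infty$ be the order of vanishing of $\varphi$ at $0$. For the class $\mathcal C_\gamma$, call $\varphi$ *negligible* if $m>nd$, where $d=\lfloor1/\gamma\rfloor$. For the class $\mathcal C_\omega$, call it negligible if $m=\infty$.

**Lemma 2.1 (reduction)**

(a) Suppose $B^Ta_i\ne0$ for some $i\in I$, and let $\nu=B^Ta_i$ for the first such $i$. Then $S\subseteq B(\nu^\perp)$.

(b) Suppose $B^Ta_i=0$ for all $i\in I$, and $\varphi$ is not negligible. Then there are $\beta>0$ and a unit vector $\nu$ such that, as $t\downarrow0$,
$$|\nabla h(z(t))|\ge\beta t^{m-1},\qquad \frac{\nabla h(z(t))}{|\nabla h(z(t))|}=\nu+O(t).\tag{2}$$
Moreover $S\subseteq B(\nu^\perp)$.

(c) Suppose $B^Ta_i=0$ for all $i\in I$, and $\varphi$ is negligible. Then $\dim S=k$ and
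$$N_S(0)=\ker B^T+\operatorname{cone}\{a_i\}_{i\notin I}.\tag{3}$$

**Proof:** By convexity, $g_i(Bu)\ge\langle a_i,Bu\rangle$. Hence $S\subseteq BK$, which gives (a). In the other two cases the same inequality gives $g_i(Bu)\ge0$ for $i\in I$. Thus $h\ge0$, and $h(u)=0$ whenever $Bu\in S$.

(b) The function $\varphi'(t)=\langle\nabla h(z(t)),z'(t)\rangle$ vanishes to order exactly $m-1$. So the smooth map $t\mapsto\nabla h(z(t))$ vanishes to order at most $m-1$, and Taylor's theorem gives (2).

Let $Bu\in S$. Then $h(su)=0$ for $0\le s\le1$. By smoothness, $h(su)=O(|s|^r)$ for every $r$ and for both signs of $s$. Writing $z=z(t)$, convexity and $h(z)\ge0$ give
$$s\langle\nabla h(z),u\rangle\le h(su)+|\nabla h(z)|\,|z|.$$
Take $s=\pm\sqrt t$, divide by $\sqrt t\,|\nabla h(z)|$, and let $t\downarrow0$. We obtain $\pm\langle\nu,u\rangle\le0$.

(c) The set $\Gamma=\operatorname{conv}z([0,1])$ has nonempty interior. In the class $\mathcal C_\omega$ we have $\varphi\equiv0$, so $h=0$ on $\Gamma$, and hence $h\equiv0$.

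In the class $\mathcal C_\gamma$, take $u\in\Gamma$. The point $(tu_1,\dots,t^ku_k)$ lies in $\operatorname{conv}z([0,t])$, so
$$0\le h(tu_1,\dots,t^ku_k)\le\max_{[0,t]}\varphi=O(t^{nd+1}).$$
Let $h_\alpha$ be the Taylor coefficients of $h$ at $0$. The coefficient of $t^j$ in the middle function is $\sum h_\alpha u^\alpha$, summed over $\alpha_1+2\alpha_2+\dots+k\alpha_k=j$. For $j\le nd$ this polynomial vanishes on $\Gamma$, so it is zero. In particular $h_\alpha=0$ for $|\alpha|\le d$, and $h(u)=O(|u|^{d+1})$.

Now suppose $\langle a_i,Bu\rangle<0$ for all $i\notin I$. By (1), such $u$ form a nonempty open set that is dense in $K$. For small $s>0$, the point $sBu$ satisfies the constraints outside $I$, and violates the others by at most $h(su)$. In the analytic case it lies in $S$. In the other case its distance to $S$ is $O(s^{(d+1)\gamma})=o(s)$. Thus $Bu\in T_S(0)$. It follows that $T_S(0)=BK$, a cone of dimension $k$. Taking polars gives (3). $\square$

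In cases (a) and (b) we replace $B$ by $BW(\nu)$. Here $W(\nu)$ has columns $e_l-(\nu_l/\nu_{l_0})e_{l_0}$ for $l\ne l_0$, where $l_0$ is the first index with $\nu_{l_0}\ne0$. Starting from the identity matrix, we reach either case (c) or $k=0$. In the latter event $S=\{0\}$. We call this process the *exact run*.

The set $I$ can be computed by Fourier–Motzkin elimination. This computation, the test for case (a), and the update of $B$ use a bounded number of arithmetic operations and sign tests. We perform them *with tolerance* $\sqrt t$ by treating numbers of absolute value at most $\sqrt t$ as zero in every test. This is a standard device; compare [SS98].

**Lemma 2.2 (stable sign tests)** Suppose a finite program of arithmetic operations and sign tests runs on an input $y$ without dividing by zero. Run it on $y+O(t)$ with tolerance $\sqrt t$. For small $t$, it takes the same branches, and its output changes by $O(t)$.

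**Proof:** Use induction over the steps. The exact divisors are nonzero, so each operation preserves an error of $O(t)$. A tested number with exact value zero is $O(t)$ and is declared zero. Any other tested number converges to a nonzero limit and receives the correct sign. $\square$

A forward difference gradient in dimension $k$ normally takes $k+1$ values. We save one by reading the integer $m$ from the size of $\varphi(t)$ and using $\varphi'(t)\approx m\varphi(t)/t$.

**Scheme 2.3** Put $L=nd$ for $\mathcal C_\gamma$, and $L=\lceil1/\varepsilon\rceil$ for $\mathcal C_\omega$. Let $t_1=\varepsilon$ and $t_{k+1}=t_k^{L+1}$. Let $\tilde B$ be the identity matrix. For $k=n,n-1,\dots,1$, set $t=t_k$, $\delta=t_{k+1}$ and $z=(t,\dots,t^k)$, and do the following.

1. Evaluate $g$ at the $k$ points $\tilde Bz$ and $\tilde B(z+\delta e_l)$, $l=2,\dots,k$.
2. If $k=n$, let $\tilde a_i$ be the simplex gradient of $g_i$, that is, the gradient of its affine interpolant on these points and $0$.
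3. From $\tilde B$ and the $\tilde a_i$, compute $I$ and test for case (a), with tolerance $\sqrt t$. In case (a), put $\tilde\nu=\tilde B^T\tilde a_i$ for the index found, and go to step 6.
4. Let $\tilde h(u)=\sum_{i\in I}g_i(\tilde Bu)$. If $\tilde h(z)\le t^{L+1/2}$, stop and return
$$\tilde N_\varepsilon=\ker\tilde B^T+\operatorname{cone}\{\tilde a_i\}_{i\notin I}.$$
5. Round $\log\tilde h(z)/\log t$ to the nearest integer $\tilde m$. Put $\tilde\nu=q/|q|$, where
$$q_l=\frac{\tilde h(z+\delta e_l)-\tilde h(z)}{\delta}\quad(l\ge2),\qquad q_1=\frac{\tilde m\,\tilde h(z)}{t}-\sum_{l=2}^k l\,t^{l-1}q_l.$$
6. Replace $\tilde B$ by $\tilde BW(\tilde\nu)$, with tolerance $\sqrt t$.

If the loop ends without stopping, or an operation is undefined, return $\mathbb R^n$.

**Theorem 2.4 (convergence for convex constraints)** Scheme 2.3 uses at most $n(n+1)/2$ evaluations. For each $g$ in the chosen class $\mathcal C_\gamma$ or $\mathcal C_\omega$,
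$$\rho(\tilde N_\varepsilon,N_S(0))=O(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$
For small $\varepsilon$, it uses $n+(n-1)+\dots+\dim S$ evaluations.

**Proof:** Round $k$ uses $k$ evaluations, which gives the first claim. Below, implied constants may depend on $g$ and its class, but not on $\varepsilon$.

In step 2, the entries $(\tilde a_i)_l$ with $l\ge2$ are difference quotients at $z$, and
$$(\tilde a_i)_1=\frac1t\Big(g_i(z)-\sum_{l\ge2}t^l(\tilde a_i)_l\Big).$$
Hence $\tilde a_i=a_i+O(t_n)$.

We show by induction that, for small $\varepsilon$, the scheme follows the exact run and enters round $k$ with $\tilde B=B+O(\delta)$. This is clear for $k=n$. Since $\delta\le t$ and $t_n\le t$, Lemma 2.2 shows that step 3 finds the correct $I$ and recognizes case (a). In that case $\tilde\nu=\nu+O(t)$. Otherwise, since $|z|=O(t)$,
$$\tilde h(z)=\varphi(t)+O(t\delta).\tag{4}$$

In case (c), $\varphi(t)$ is $O(t^{L+1})$ in the class $\mathcal C_\gamma$ and is zero in the class $\mathcal C_\omega$. So the scheme stops at step 4.

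In case (b), we have $m\le L$ for small $\varepsilon$. Then $\tilde h(z)=bt^m(1+O(t))$ with $b>0$. So the scheme does not stop, and $\tilde m=m$. For $l\ge2$ we have $q_l=\partial_lh(z)+O(\delta)$. Also
$$\partial_1h(z)+\sum_{l=2}^kl\,t^{l-1}\partial_lh(z)=\varphi'(t)=\frac{m\varphi(t)}{t}+O(t^m).$$
With (4), this gives $q=\nabla h(z)+O(t^m)$. By (2), $\tilde\nu=\nu+O(t)$.

In cases (a) and (b), Lemma 2.2 now shows that step 6 has error $O(t_k)$, as round $k-1$ requires. This completes the induction. The last claim follows from Lemma 2.1(c).

If the run reaches $k=0$, the output $\mathbb R^n$ is exact. Otherwise, take a unit vector $w=y+\sum_{i\notin I}\lambda_ia_i$ in (3), with $y\in\ker B^T$ and $\lambda_i\ge0$. Pairing with $Bu^\circ$ gives $\sum\lambda_i\le|Bu^\circ|$, so $y$ is bounded too. Replace $a_i$ by $\tilde a_i$, and $y$ by its projection onto $\ker\tilde B^T$. This gives an element of $\tilde N_\varepsilon$ within $O(\varepsilon)$ of $w$. The same argument applies with the cones exchanged, because $\langle\tilde a_i,\tilde Bu^\circ\rangle\le-1/2$ for $i\notin I$ and small $\varepsilon$. $\square$

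### 2.2 General Constraint Functions

Without convexity of the functions we use polynomial interpolation, as in [CSV09], with a small slack.

**Proposition 2.5** The cost of $\mathcal S_\gamma$ is at most $\binom{n+d}{d}-1$, where $d=\lfloor1/\gamma\rfloor$.

**Proof:** Fix $\binom{n+d}{d}$ points, including $0$, that are unisolvent for polynomials of degree at most $d$. Let $p_i$ interpolate $u\mapsto g_i(\varepsilon u)$ on them. Interpolation reproduces the Taylor polynomial, so $p_i(u)-g_i(\varepsilon u)=O(\varepsilon^{d+1})$ for $|u|\le1$. With $\eta=1/\log(1/\varepsilon)$, define
$$U=\{u\mid |u|\le1,\ p_i(u)\le\varepsilon^{d+1}/\eta\text{ for all }i\},$$
$$\tilde N_\varepsilon=\{w\mid\langle w,u\rangle\le\eta|w|\text{ for all }u\in U\}.$$
For $u\in U$ and a unit vector $w\in N_S(0)$, the error bound gives
$$\langle w,u\rangle\le\varepsilon^{-1}\operatorname{dist}(\varepsilon u,S)=O(\varepsilon^{(d+1)\gamma-1}\eta^{-\gamma})=o(\eta).$$
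So $N_S(0)\subseteq\tilde N_\varepsilon$ for small $\varepsilon$. Conversely, for small $\varepsilon$ the set $U$ contains every $x\in S$ with $|x|\le1$, since $\varepsilon x\in S$. Hence every cluster point of unit vectors $w_\varepsilon\in\tilde N_\varepsilon$ lies in $N_S(0)$. $\square$

## 3 Lower Bounds

Let $E$ be the space of real homogeneous polynomials of degree $d$ on $\mathbb R^n$. Its dimension is
$$M=\binom{n+d-1}{d}.$$
Fix an inner product on $E$, and let $\Pi_Z$ be the orthogonal projection onto a subspace $Z$. Define $\operatorname{ev}(w)\in E$ by $\langle\operatorname{ev}(w),f\rangle=f(w)$. An evaluation of $f$ is thus a *linear measurement* $\langle\ell,f\rangle$. We allow algorithms to make arbitrary linear measurements.

It is clear that $M-1$ measurements cannot determine $f$. However, the normal cone depends on far fewer than $M$ parameters, so counting dimensions is not enough. We shall show that $M-1$ measurements cannot even decide whether $S$ is a single point.

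Consider a deterministic algorithm with at most $M-1$ measurements. Orthonormalize its measurements as they are made, and replace dependent or missing ones by new ones. The original answers can be recomputed from the new answers. So we may assume that it makes exactly $M-1$ orthonormal measurements $\ell_1,\dots,\ell_{M-1}$, each a Borel function of the earlier answers. We call such an algorithm *normalized*.

The forms whose first $j$ answers are $c\in\mathbb R^j$ make up an affine subspace $A_j(c)$ at distance $|c|$ from $0$. Its direction is $Z_j=\{\ell_1,\dots,\ell_j\}^\perp$. Note that the first $j$ answers also determine $Z_{j+1}$ when $j\le M-2$. Applying Fubini's theorem to one measurement at a time, we have for Borel $\psi\ge0$
$$\int_E\psi\,df=\int_{\mathbb R^j}\int_{A_j(c)}\psi\,df\,dc.\tag{5}$$

### 3.1 The Hard Constraints

Let $d\ge2$. For even $d$, put $\Omega=\mathbb R^n$ and associate with $f\in E$ the single constraint $g=f$. For odd $d$, put $\Omega=\mathbb R^n_+$ and $g=(f,-x_1,\dots,-x_n)$. In both cases $S=\{x\in\Omega\mid f(x)\le0\}$. Let
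$$\lambda(f)=\min\{f(x)\mid x\in\Omega,\ |x|=1\}.$$

**Definition 3.1 (positive and singular forms)** Let $E_+$ be the open convex cone $\{\lambda>0\}$. Let $H$ be the set of $f$ with $\lambda(f)=0$ such that $f$ has, up to sign, exactly one unit zero $v=v(f)$ in $\Omega$, this zero is interior to $\Omega$, and $\nabla^2f(v)$ has rank $n-1$.

For $d=2$, these are the positive definite forms and the positive semidefinite forms of rank $n-1$. All of them are convex. For every $d\ge2$, the set $H$ is nonempty: for a unit vector $v\in\operatorname{int}\Omega$, multiply $|x|^2-\langle v,x\rangle^2$ by $|x|^{d-2}$ if $d$ is even, and by $\langle v,x\rangle|x|^{d-3}$ if $d$ is odd.

For $f\in H$, the point $v$ is a local minimizer of $f$. With Euler's identity this gives
$$\nabla f(v)=0,\qquad\nabla^2f(v)\succeq0,\qquad\ker\nabla^2f(v)=\mathbb Rv.\tag{6}$$
So the minimum on the sphere is nondegenerate. By the implicit function theorem, near each point of $H$ the minimizer $v(f)$ can be chosen smoothly, $\lambda$ is smooth with gradient $\operatorname{ev}(v(f))\neq0$, and $H=\{\lambda=0\}$. Thus $H$ is a smooth hypersurface in the boundary of $E_+$, with normal $\operatorname{ev}(v(f))$.

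For $f\in E_+$ we have $S=\{0\}$, and for $f\in H$ we have $S=\mathbb Rv\cap\Omega$. Therefore
$$N_S(0)=\mathbb R^n\ \text{ on }E_+,\qquad\rho(N_S(0),\mathbb R^n)=1\ \text{ on }H.\tag{7}$$
In both cases there is $b>0$ with $f(x)\ge b\operatorname{dist}(x,S)^2\ge b\operatorname{dist}(x,S)^d$ for unit $x\in\Omega$. By homogeneity, $f\ge b\operatorname{dist}(\cdot,S)^d$ on $\Omega$. For odd $d$, projecting a point of the unit ball onto $\Omega$ changes the point and the value of $f$ by at most a constant times its constraint violation. So all of these systems have an error bound of exponent $1/d$.

We need a version of (5) on $H$. For an affine subspace $A$ with direction $Z$, let
$$H_A=\{f\in H\cap A\mid\Pi_Z\operatorname{ev}(v(f))\ne0\}.$$
This is a smooth hypersurface in $A$. Let $\sigma_A$ be its surface measure multiplied by the density $1/|\Pi_Z\operatorname{ev}(v(f))|$. When $A$ is a line, surface measure means counting measure. Put $\sigma=\sigma_E$.

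**Lemma 3.2 (slicing)** Fix a normalized algorithm and $j\le M-1$. Let $\psi\ge0$ be a Borel function on $H$ that vanishes wherever $\Pi_{Z_j}\operatorname{ev}(v(f))=0$. Then
$$\int\psi\,d\sigma=\int_{\mathbb R^j}\int\psi\,d\sigma_{A_j(c)}\,dc.$$

**Proof:** Let $A$ have direction $Z$, let $\ell\in Z$ be a unit vector, and put $Z'=Z\cap\ell^\perp$. The gradient of $\langle\ell,\cdot\rangle$ along $H_A$ has length $|\Pi_{Z'}\operatorname{ev}(v)|/|\Pi_Z\operatorname{ev}(v)|$. By the coarea formula, the restriction of $\sigma_A$ to the set where this length is positive equals
$$\int_{\mathbb R}\sigma_{A\cap\{\langle\ell,\cdot\rangle=s\}}\,ds.$$
Apply this to the $j$ measurements in turn. $\square$

### 3.2 Adaptive Measurements

An algorithm that found a candidate zero $v$ early could spend its last measurement on $f(v)$. Its last line $A_{M-1}(c)$ would then be tangent to $H$. We exclude this with a property that survives every measurement.

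**Definition 3.3 (generic point)** For a nonzero subspace $Z\subseteq E$ and $w\in\mathbb R^n$, let
$$Z(w)=\{\nabla P(w)\mid P\in Z\}.$$
We call $w$ *generic for* $Z$ if $P(w)\ne0$ for some $P\in Z$, and $\dim Z(w)=\max_x\dim Z(x)$.

The generic points form an open set, invariant under nonzero scaling. Its complement lies in the zero set of a nonzero polynomial, and so is Lebesgue null. Every $w\ne0$ is generic for $E$.

The next lemma is the main step. Earlier answers may confine $v(f)$ to a null subset of the sphere. Even so, no further measurement can make it nongeneric.

**Lemma 3.4 (inheritance)** Let $A$ be an affine subspace with direction $Z$, and let $\{0\}\ne Z'\subsetneq Z$ be a subspace. The set of $f\in H_A$ for which $v(f)$ is generic for $Z$ but not for $Z'$ is $\sigma_A$-null.

**Proof:** It suffices to work near a point $f_0\in H_A$ for which $v=v(f_0)$ is generic for $Z$. Put $r=\dim Z(v)$ and $\Phi(w)=\Pi_Z\operatorname{ev}(w)$. For $P\in Z$ we have $\langle P,D\Phi(w)u\rangle=\langle\nabla P(w),u\rangle$, so
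$$\ker D\Phi(w)=Z(w)^\perp.$$
Hence $\Phi$ has constant rank $r$ near $v$. It therefore restricts to a submersion from a neighbourhood $O$ of $v$ onto an $r$-dimensional submanifold $Y\subseteq Z$.

The corresponding map for $Z'$ is $\Pi_{Z'}\Phi$. Its rank at $w\in O$ is the rank of $\Pi_{Z'}$ on the tangent space of $Y$ at $\Phi(w)$. So both its value and its rank depend only on $\Phi(w)$. The points of $O$ that are not generic for $Z'$ thus form a set $O\cap\Phi^{-1}(Y_0)$, with $Y_0$ closed in $Y$. This set is null and $\Phi$ is a surjective submersion, so $Y_0$ is null in $Y$.

We claim that
$$\Psi(f,s)=\Phi(s\,v(f)),\qquad(f,s)\in H_A\times\mathbb R,$$
is a submersion into $Y$ at $(f_0,1)$. The tangent space of $H_A$ at $f_0$ is $\{P\in Z\mid P(v)=0\}$. Put $Q=\nabla^2f_0(v)$. Differentiating $\nabla f(v(f))=0$ in a tangent direction $P$ gives
$$Q\dot v=-\nabla P(v).$$
By Euler's identity, $\langle\nabla P(v),v\rangle=d\,P(v)$. So the right side ranges over $Z(v)\cap v^\perp$. Since $v$ is generic, the same identity gives $v\notin Z(v)^\perp$, and $Z(v)\cap v^\perp$ has dimension $r-1$. By (6), $Q$ has kernel $\mathbb Rv$ and range $v^\perp$. Hence the derivative of $(f,s)\mapsto s\,v(f)$ has range
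$$R=\{u\mid Qu\in Z(v)\},\qquad\dim R=r.$$
If $u\in R\cap Z(v)^\perp$, then $\langle Qu,u\rangle=0$. As $Q\succeq0$, this forces $u\in\mathbb Rv$. As $v\notin Z(v)^\perp$, we get $u=0$. Thus $D\Phi(v)$ is injective on $R$, which proves the claim.

It follows that $\Psi^{-1}(Y_0)$ is null near $(f_0,1)$. Genericity does not depend on $s$, so Fubini's theorem completes the proof. $\square$

A scheme could still make its last line closer and closer to tangent as $\varepsilon\downarrow0$. To exclude this, we apply Lemma 3.4 to a limit of algorithms.

**Lemma 3.5 (uniform transversality)** Let $X\subset H$ be compact and $\eta>0$. There is $\delta>0$ such that every normalized algorithm satisfies
$$\sigma\{f\in X\mid|\Pi_{Z_{M-1}}\operatorname{ev}(v(f))|\le\delta\}\le\eta.$$

**Proof:** Suppose not, and for each $k$ choose an algorithm that violates the inequality with $\delta=1/k$. Let $\mathcal F$ be the compact manifold of flags $Z_0\supset\dots\supset Z_{M-1}$ with $\operatorname{codim}Z_j=j$. Let $\pi_k$ be the image of $\sigma$ in $H\times\mathcal F$ under the map $f\mapsto(f,Z_0,\dots,Z_{M-1})$ of the $k$th algorithm. Each $\pi_k$ has marginal $\sigma$ on $H$. After passing to a subsequence, $\pi_k$ converges vaguely, that is, against compactly supported continuous functions, to a Radon measure $\pi$.

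**part I:** We show that $\pi$ still satisfies a slicing formula. Fix $j\le M-2$. Let $\mathcal O$ be the manifold of triples $(f,Z,Z')$ with $f\in H$, with $Z\supset Z'$ of codimensions $j$ and $j+1$, and with $\Pi_Z\operatorname{ev}(v(f))\ne0$. For a function $\psi$ on $\mathcal O$, define
$$\hat\psi(A,Z')=\int\psi(f,Z,Z')\,d\sigma_A(f),$$
where $Z$ is the direction of $A$.

On $\mathcal O$, the space $Z$ is transversal to $H$ at $f$. So $(f,Z,Z')\mapsto(f+Z,Z')$ is a submersion. Its fibres are the manifolds $H_A$, and the density defining $\sigma_A$ is smooth on $\mathcal O$. Local product coordinates and a partition of unity show that $\hat\psi$ is continuous with compact support whenever $\psi$ is.

Let $\mu_k$ be the image of Lebesgue measure on $\mathbb R^j$ under the map $c\mapsto(A_j(c),Z_{j+1}(c))$ of the $k$th algorithm. For $j=0$ it is a unit point mass. Regard $\psi$ as a function of $(f,Z_j,Z_{j+1})$, extended by zero. Lemma 3.2 gives
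$$\int\psi\,d\pi_k=\int\hat\psi\,d\mu_k.$$
Since $\operatorname{dist}(0,A_j(c))=|c|$, the measures $\mu_k$ are uniformly bounded on compact sets. A further subsequence converges vaguely to a measure $\mu$, and so
$$\int\psi\,d\pi=\int\hat\psi\,d\mu\tag{8}$$
for all continuous $\psi$ with compact support in $\mathcal O$. Both sides define Radon measures on $\mathcal O$. Hence (8) holds for all Borel $\psi\ge0$ on $\mathcal O$.

**part II:** Let $\psi$ be the indicator of the triples for which $v(f)$ is generic for $Z$ but not for $Z'$. These triples all lie in $\mathcal O$, and $\hat\psi=0$ by Lemma 3.4. So they are $\pi$-null by (8). Since $v(f)$ is always generic for $Z_0=E$, induction on $j$ shows that it is generic for $Z_{M-1}$, $\pi$-almost everywhere.

Let $G_\delta$ be the compact subset of $X\times\mathcal F$ on which $|\Pi_{Z_{M-1}}\operatorname{ev}(v(f))|\le\delta$. We have shown that $\pi(G_0)=0$. But for every $\delta>0$,
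$$\pi(G_\delta)\ge\limsup_k\pi_k(G_\delta)\ge\eta.$$
Letting $\delta\downarrow0$ gives a contradiction. $\square$

### 3.3 Failure with Fewer Evaluations

We can now show that any output that is rare on positive forms is also rare on singular forms.

**Theorem 3.6 (comparison of outputs)** Let $d\ge2$, let $X\subset H$ be compact, and let $\eta>0$. Put $X_+=\{f\in E_+\mid\operatorname{dist}(f,X)\le1\}$. There is a constant $C$ with the following property. Take any Borel randomized algorithm with at most $M-1$ adaptive linear measurements, and let $\theta(f)$ be the probability that its output on $f$ lies in a given Borel set. Then
$$\int_X\theta\,d\sigma\le\eta+C\int_{X_+}\theta\,df.$$

**Proof:** By averaging over the seed, it suffices to treat normalized algorithms. Then $\theta$ is constant on each line $A=A_{M-1}(c)$. Take $\delta$ from Lemma 3.5.

The function $\lambda$ is smooth near the compact set $X$, and its derivative in a direction $P$ is $P(v(f))$. So there is $\tau\in(0,1]$ such that
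$$f+sP\in X_+\quad\text{whenever }f\in X,\ |P|=1,\ P(v(f))>\delta,\ 0<s\le\tau.$$

Let $X'$ be the set of $f\in X$ with $|\Pi_{Z_{M-1}}\operatorname{ev}(v(f))|>\delta$, so that $\sigma(X\setminus X')\le\eta$. On a line $A$ with unit direction $P$, this condition reads $|P(v(f))|>\delta$. If $A$ meets $X'$, then $A\cap X_+$ therefore has length at least $\tau$. Such a line meets the open convex set $E_+$, so it contains at most two points of $H$. Hence, for every $c$,
$$\sigma_A(X')\le\frac{2}{\delta\tau}\operatorname{length}(A\cap X_+).$$
Multiply by the value of $\theta$ on $A$ and integrate over $c$. Lemma 3.2 and equation (5) give the result with $C=2/(\delta\tau)$. $\square$

**Theorem 3.7 (lower bound)** Let $d\ge2$, and consider a scheme with fewer than $\binom{n+d-1}{d}$ evaluations, or even that many arbitrary linear measurements. If it converges for almost every $f\in E_+$, then it fails to converge for $\sigma$-almost every $f\in H$.

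**Proof:** Let $\theta_\varepsilon(f)$ be the probability that $\rho(\tilde N_\varepsilon,\mathbb R^n)\ge1/2$. By (7), $\theta_\varepsilon\to0$ almost everywhere on $E_+$. Theorem 3.6 and dominated convergence give
$$\limsup_{\varepsilon\downarrow0}\int_X\theta_\varepsilon\,d\sigma\le\eta$$
for every compact $X\subset H$ and every $\eta>0$. By (7) again, $\theta_\varepsilon(f)\to1$ at each $f\in H$ where the scheme converges. Fatou's lemma, along any sequence $\varepsilon\downarrow0$, shows that these $f$ form a null set. $\square$

The case $d=1$ is elementary.

**Lemma 3.8** No scheme with fewer than $n$ evaluations converges for every constraint $\langle a,x\rangle\le0$.

**Proof:** Fix $\varepsilon$ and the seed, and normalize the algorithm, with $E=\mathbb R^n$. Write $A_{n-1}(c)=a_c+\mathbb Ru_c$, where $|u_c|=1$, $a_c\perp u_c$ and $|a_c|=|c|$. For $|c|\le1$ and $1\le s\le2$, the vectors $a_c\pm su_c$ give the same output and have nonpositive inner product. Their normal cones are rays at $\rho$-distance $1$, so one of the two errors is at least $1/2$. By (5), the error is at least $1/2$ on a subset of $\{|a|\le3\}$ whose measure is at least the volume of the unit ball in $\mathbb R^{n-1}$. Averaging over the seed, we see from dominated convergence that the scheme cannot converge for every $a$. $\square$

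**Proof of Theorem 1.4:** An error bound of exponent $1/d$ implies one of every smaller exponent. Thus Theorem 3.7 and Lemma 3.8 give the lower bound in part 3, and Proposition 2.5 gives the upper bound.

If $\gamma>1/2$, both bounds equal $n$. The constraints in Lemma 3.8 are convex, so $\mathcal C_\gamma$ also has cost $n$.

Finally, the quadratic forms in $E_+\cup H$ belong to $\mathcal C_\omega$, and to $\mathcal C_\gamma$ for every $\gamma\le1/2$. Theorem 3.7 in degree $2$ gives the lower bound $n(n+1)/2$ for these classes. Theorem 2.4 attains it. $\square$

## 4 Examples

We first return to the set on which simplex gradients fail in [DH13, §4.2].

**Example 4.1 (a ball touching a half-space)** After moving the base point to $0$ and squaring the norm constraint, the system is
$$g_1(x)=-x_1,\qquad g_2(x)=2x_1+|x|^2.$$
Here $S=\{0\}$, while the gradients generate only the line $\mathbb Re_1$. The first round of the exact run is in case (a), and restricts to $x_1=0$. On that subspace $g_1+g_2=|x|^2$, so every later round is in case (b). For all small $\varepsilon$, Scheme 2.3 returns the exact normal cone $\mathbb R^n$ after $n(n+1)/2$ evaluations.

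Davis and Hare also approximate normal cones to intersections, assuming that normals to the individual sets cannot cancel [DH13, §3]. Removing only this non-degeneracy condition already makes the cost quadratic.

**Example 4.2 (intersections of sets)** Let $n\ge3$, and let $f$ be an unknown positive semidefinite quadratic form in $n-1$ variables. Put
$$S_1=\{x\mid-x_n\le0\},\qquad S_2=\{x\mid x_n+f(x_1,\dots,x_{n-1})\le0\}.$$
Each set satisfies LICQ at $0$, and both normal cones are known in advance. Their intersection is $\{f=0\}\times\{0\}$, so (7) holds. Each evaluation provides one linear measurement of $f$. By the proof of Theorem 3.7, a scheme that converges to $N_{S_1\cap S_2}(0)$ for all such $f$ needs at least $n(n-1)/2$ evaluations.

## 5 Conclusion

For smooth convex constraints with a Hölder error bound of known exponent $\gamma$, the cost of a normal cone takes only two values. The $n$ evaluations used by Davis and Hare are optimal, and they suffice whenever $\gamma>1/2$. At $\gamma=1/2$, the exponent of their failing example, the cost jumps to $n(n+1)/2$. It stays there for every smaller exponent, and it is the same for convex analytic constraints. When only the set is convex, the cost is asymptotic to $n^d/d!$ for fixed $d=\lfloor1/\gamma\rfloor$.

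These results count exact evaluations. Scheme 2.3 uses very small steps and is not intended for fixed precision arithmetic. The constant in Theorem 3.6 comes from compactness and is not explicit. We have not determined the exact cost of $\mathcal S_\gamma$ for $\gamma\le1/2$, and our upper bounds do not cover general $C^\infty$ convex constraints without an error bound.
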